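# EXACT CONDITIONS FOR RECONSTRUCTION OF GAUSSIAN AND ANALYTIC MIXTURES FROM RANDOM COMPRESSIVE MEASUREMENTS WITH SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when a signal can be reconstructed, in the low-noise limit, from separate random projections of itself and of correlated side information. For a joint Gaussian mixture model, the known necessary and sufficient conditions differ by one measurement. We close this gap for every finite joint Gaussian mixture and any number of side-information signals. We then consider countable mixtures of densities on real-analytic manifolds, with finite second moment. For these sources we give a necessary and sufficient condition for the error to vanish for almost every choice of projections. With one side-information signal, we list the sources that meet this condition. The list contains curved models that need no spare measurement.

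**Index Terms**— Compressive sensing, side information, Gaussian mixture models, manifold models, phase transition

## 1. INTRODUCTION

A high-dimensional signal can often be recovered from a few linear features, because its distribution is concentrated on a low-dimensional set. Low-rank Gaussian mixture models (GMMs) [1] and manifolds [2] are standard descriptions of such structure. Fewer features may suffice if the decoder also measures correlated signals, known as *side information*. The resulting problem is a linear counterpart of distributed source coding [3] and of coding with a helper [4].

Wang *et al.* [5] studied a signal and one side-information signal drawn from a joint GMM. Their Theorem 1 gives sufficient conditions and necessary conditions, in terms of covariance ranks, for the minimum mean square error (MMSE) to vanish with the noise. The two differ by one measurement, and the journal version [6] has the same gap. Designed projections were considered in [7]. For the joint recovery of several signals, [8] gives bounds for sparse ensembles that differ by one measurement per sensor, and [9] treats asymptotic rates.

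Beyond GMMs, it is known that one more generic measurement than the dimension identifies almost every point of a single rectifiable or algebraic source [10, 11]. Osserman and Trager [12] prove a related statement for varieties in a product of projective spaces. It also uses one equation more than the dimension.

In this work we settle the cases with no spare measurement. Throughout, the projection matrices are random with a positive density.

- Theorem 1 is a necessary and sufficient condition for every finite joint GMM, with any number of side-information signals.
- Theorem 2 is a necessary and sufficient condition for every *analytic mixture* with finite second moment, again with any number of signals. This class includes piecewise analytic generative models whose latent vector has a density. The rank conditions of [5] extend to all of it.
- Theorem 3 turns this condition into an explicit classification when there is one side-information signal.

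Several ingredients come from earlier work. Generic ranks are computed with Rado's theorem [14, 15], and the lattice of sets used below is the one behind the Dulmage–Mendelsohn decomposition [16]. Sorting pairs of points by the blocks in which they agree is a device also used in [12]. Model (C) in Theorem 3 is a multiview variety, and uniqueness of generic solutions on such varieties is due to Li [13]. What we add there is that our list of models is complete.

## 2. SYSTEM MODEL AND PROBLEM STATEMENT

Let $x=(x_1,\dots,x_L)$ be a random vector with blocks $x_j\in\mathbb R^{n_j}$ and $\mathbb E\|x_1\|^2<\infty$. The signal of interest is $x_1$, and the other blocks are side information. The decoder observes

$$y_j=\Phi_jx_j+\sigma w_j,\qquad \Phi_j\in\mathbb R^{m_j\times n_j},\qquad j=1,\dots,L, \tag{1}$$

where $m_j\ge0$ and $w$ is standard Gaussian. The entries of the $\Phi_j$ have a positive joint density; for example, they may be i.i.d. Gaussian. The source, the matrices and the noise are independent. The decoder knows the source distribution and $\Phi=\mathrm{diag}(\Phi_1,\dots,\Phi_L)$.

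For fixed $\Phi$, let $\mathrm{MMSE}(\sigma^2)=\mathbb E\|x_1-\mathbb E[x_1|y]\|^2$. We call reconstruction **reliable** if

$$\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)=0\quad\text{with probability 1 over }\Phi. \tag{2}$$

For $K\subseteq[L]=\{1,\dots,L\}$, let $\pi_K$ be the projection onto the blocks in $K$. Write $x_K=\pi_Kx$, $\Phi_K=\mathrm{diag}(\Phi_j)_{j\in K}$ and $m(K)=\sum_{j\in K}m_j$.

The *surplus* of $K$ with respect to a subspace $V$ is

$$e_V(K)=m(K)-\dim\pi_KV .$$

We call $K$ *optimal* for $V$ if it maximizes $e_V$. Since $K\mapsto\dim\pi_KV$ is submodular,

$$e_V(K\cup K')+e_V(K\cap K')\ge e_V(K)+e_V(K'). \tag{3}$$

The optimal sets are therefore closed under unions and intersections. We denote by $O$ the smallest optimal set. We denote by $D$ the smallest optimal set containing $1$, if there is one.

When $L=2$, we write $r_j=\dim\pi_jV$ and $r=\dim V$. Comparing the four surpluses and using (3) shows that $1\in O$ exactly when

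$$m_1>r_1\quad\text{or}\quad\big(m_1>r-r_2\ \text{ and }\ m_1+m_2>r\big), \tag{4}$$

and that $D$ exists exactly when

$$m_1\ge r_1\quad\text{or}\quad\big(m_1\ge r-r_2\ \text{ and }\ m_1+m_2\ge r\big). \tag{5}$$

Imposed on the image of each class covariance, these are the sufficient and the necessary condition of [5].

## 3. JOINT GMM SIGNAL MODEL

Let the label $C$ take finitely many values, each with positive probability. It may stand for a tuple of labels, one per signal. Given $C=a$, let $x\sim\mathcal N(\mu_a,\Sigma_a)$. This class is supported on $A_a=\mu_a+V_a$, where $V_a=\mathrm{Im}\,\Sigma_a$. Let $O_a$ and $D_a$ be the sets associated with $V_a$.

**Theorem 1.** *For a finite joint GMM observed through (1), reconstruction is reliable if and only if both of the following hold.*

1. *$D_a$ exists for every class $a$.*
2. *Whenever $O_a=O_b$ and $\pi_{O_a}A_a=\pi_{O_a}A_b$, we also have $D_a=D_b$ and $\pi_{D_a}A_a=\pi_{D_a}A_b$.*

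*Otherwise $\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)>0$ with probability 1.*

Projections onto the empty set of blocks count as equal. The proof shows that the noiseless measurements reveal $O_a$ and $\pi_{O_a}A_a$, while the rule that decodes $x_1$ is determined by $D_a$ and $\pi_{D_a}A_a$. The theorem asks that the first pair determine the second. This is automatic if $1\in O_a$, since then $D_a=O_a$.

For $L=2$, a class that satisfies (5) but not (4) has one of three types.

| Type | Ranks of the class | $O_a$ | $D_a$ |
|---|---|---|---|
| I | $m_1=r_1,\ m_1+m_2\le r$ | $\emptyset$ | $\{1\}$ |
| II | $m_1<r_1,\ m_2\le r_2,\ m_1+m_2=r$ | $\emptyset$ | $\{1,2\}$ |
| III | $m_1=r-r_2,\ m_2>r_2$ | $\{2\}$ | $\{1,2\}$ |

Reading Theorem 1 against this table closes the gap in [5, 6].

**Corollary 1.** *For a finite joint GMM with $L=2$, reconstruction is reliable if and only if every class satisfies (5) and:*

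- *types I and II do not both occur;*
- *all classes of type I have the same $\pi_1A_a$;*
- *all classes of type II have the same $A_a$;*
- *classes of type III with the same $\pi_2A_a$ have the same $A_a$.*

In particular, no condition on the class ranks alone can close the gap.

## 4. ANALYTIC MIXTURE SIGNAL MODEL

A *patch* is the image $M$ of a connected open set under a real-analytic embedding, such that each $\pi_K$ is a submersion of $M$ onto an embedded manifold. A point is a patch of dimension zero. The source is an **analytic mixture** if there is a countable label $C$ such that, given $C=a$, the vector $x$ has a density with respect to volume on a patch $M_a$. The densities are arbitrary, and labels of probability zero are discarded.

Every GMM is an analytic mixture. So is $x=G(z)$ when $z$ has a density and $G$ is analytic on each of countably many open sets that together carry $z$. Indeed, the ranks of all the maps $\pi_KG$ are locally constant off a null set, and the constant rank theorem supplies the patches. This covers neural generators with ReLU or analytic activations.

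All tangent spaces of $M_a$ have the same surplus function. Hence $O_a$, $D_a$ and the ranks $r_1,r_2,r$ are defined as before.

Take $x\in M_a$ and $x'\in M_b$, with tangent spaces $V$ and $V'$. Put

$$\delta=x'-x,\qquad \Delta_T=\prod_{j\in T}\mathbb R\delta_j,\qquad V_B=\{v\in V:\ v_j=0\text{ for }j\notin B\}.$$

We call the two points **$B$-confusable** if $B=\{j:\delta_j\ne0\}$ and

$$m(T)+|T|\le\min\big\{\dim(\pi_TV_B+\Delta_T),\ \dim(\pi_TV'_B+\Delta_T)\big\}\quad\text{for all }T\subseteq B. \tag{6}$$

A **$B$-pair** consists of two copies $(C,x)$ and $(C',x')$ of the source that share $x_{B^c}$ and are conditionally independent given it. Neither notion involves $\Phi$.

**Theorem 2.** *For an analytic mixture with $\mathbb E\|x_1\|^2<\infty$, observed through (1), reconstruction is reliable if and only if, for every $B\subseteq[L]$ containing $1$, a $B$-pair is almost surely not $B$-confusable.*

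**Corollary 2.** *For such a source, reconstruction is reliable if $1\in O_a$ for every class. If some $D_a$ does not exist, then $\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)>0$ with probability 1. In particular, for $L=2$, condition (4) remains sufficient and (5) remains necessary.*

Between these two conditions, failure means an error floor with *positive* probability over $\Phi$. This cannot be strengthened in general. For example, a short circular arc is projected injectively along one open set of directions but not along another.

We now take $L=2$ and describe all sources that satisfy Theorem 2. The classes that violate (4) form two groups:

$$\mathcal S_0=\{a:O_a=\emptyset\}=\{a:\ m_1\le r_1,\ m_2\le r_2,\ m_1+m_2\le r\},$$

$$\mathcal S_2=\{a:O_a=\{2\}\}=\{a:\ m_2>r_2,\ m_1\le r-r_2\}.$$

A requirement on an empty group is void.

**Theorem 3.** *For an analytic mixture with $L=2$ and $\mathbb E\|x_1\|^2<\infty$, observed through (1), reconstruction is reliable if and only if both of the following hold, with all inclusions understood almost surely.*

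1. *Given $x_2$ and the event $C\in\mathcal S_2$, the signal $x_1$ lies in one affine space of dimension $m_1$, which may depend on $x_2$.*
2. *Given the event $C\in\mathcal S_0$, the source has at least one of the following forms.*

   **(A)** *$x_1$ lies in a fixed affine space of dimension $m_1$.*

   **(B)** *$x_2$ lies in a fixed affine space of dimension $m_2$, and $x_1$ lies in an affine space of dimension $m_1$ determined by $x_2$.*

   **(C)** *For fixed matrices $P_1,P_2$ and linear forms $q_1,q_2$, the vector $x$ lies in*

$$\mathcal X=\left\{\left(\frac{P_1z}{q_1(z)},\frac{P_2z}{q_2(z)}\right):\ z\in\mathbb R^{m_1+m_2+1},\ q_1(z)q_2(z)\ne0\right\}. \tag{7}$$

Each form has a simple noiseless decoder. In (A) it solves a linear system for $x_1$. In (B) it solves for $x_2$ and then for $x_1$. In (C) it solves the linear equations $\Phi_jP_jz=q_j(z)y_j$, $j=1,2$, for $z$ up to scale. Theorem 3 says that no other mechanism works on $\mathcal S_0$.

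## 5. EXAMPLES

*Image patches.* Take the ranks of the image experiment in [5], namely $r_1=r=20$ and $r_2=m_2=n_2=4$. By Lemma 1 below, an invertible $\Phi_2$ gives the same limit as $\Phi_2=I$. Conditions (4) and (5) leave $m_1=16$ undecided. All classes then have type II, so there is an error floor unless all class supports coincide. Apart from that case, the threshold is exactly $m_1=17$.

Now suppose the side information has the same rank but lies in a larger space, with a different support in each class. With $m_2=5$ and $m_1=16$, all classes have type III and reconstruction is reliable.

*Unknown gain.* Let $x_2=cx_1$, where $(x_1,c)\in\mathbb R^n\times\mathbb R$ is standard Gaussian, and let $m_1,m_2<n$. Here $r_1=r_2=n$ and $r=n+1$. The source has the form $(u/s,u/t)$ with $z=(u,s,t)\in\mathbb R^{n+2}$. By Corollary 2 and (C), reconstruction is reliable exactly when $m_1+m_2\ge r$.

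*Saturation.* Let $x_1\in\mathbb R^n$ be standard Gaussian, let $x_2=\tanh(x_1)$ entrywise, and let $m_1,m_2<n$. Here $r_1=r_2=r=n$. At $m_1+m_2=n$, forms (A) and (B) fail. Form (C) would make $x_2$ a rational function of $x_1$, so it fails too. Reconstruction is reliable exactly when $m_1+m_2\ge r+1$.

## 6. CONCLUSION

Exact conditions for reliable reconstruction from random projections have been obtained for finite joint GMMs and for analytic mixtures, with any number of side-information signals. For one side-information signal, the recoverable analytic mixtures have been classified. The results concern the limit of the MMSE. They do not give its rate of decay, and they do not cover fractal sources.

## APPENDIX A. PRELIMINARIES

**Lemma 1.** *For every $\Phi$, $\lim_{\sigma^2\to0}\mathrm{MMSE}(\sigma^2)=\mathbb E\|x_1-\mathbb E[x_1|\Phi x]\|^2$.*

*Proof.* Independent noise cannot reduce the error, so the right side is a lower bound for every $\sigma$. For bounded continuous $g$, dominated convergence gives

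$$\mathbb E\|x_1-g(\Phi x+\sigma w)\|^2\to\mathbb E\|x_1-g(\Phi x)\|^2.$$

Such functions are dense in $L^2$ of the law of $\Phi x$, which gives the upper bound. ∎

We use Rado's theorem in the following form [14, 15]. If $F_1,\dots,F_N$ are subspaces of a finite-dimensional space, the largest rank of a family $\varphi_i\in F_i$ is

$$\min_{J\subseteq[N]}\Big(\dim\sum_{i\in J}F_i+N-|J|\Big).$$

Almost every family attains this rank, since a nonzero minor vanishes only on a null set.

**Lemma 2.** *Fix a subspace $V$. For almost every $\Phi$:*

(a) *$\dim\Phi V=m([L])-\max_Ke_V(K)$, and no $\Phi$ gives more. In particular, $\Phi$ maps $V$ onto $\mathbb R^{m([L])}$ if and only if $m(K)\le\dim\pi_KV$ for all $K$.*

(b) *If $K$ is optimal, then $\Phi_K$ is injective on $\pi_KV$ and $\Phi V=\Phi_K\pi_KV\times\mathbb R^{m(K^c)}$.*

(c) *$\pi_1(V\cap\ker\Phi)=0$ if and only if some optimal set contains $1$.*

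*Proof.* Restricted to $V$, a row of $\Phi_j$ is an arbitrary functional of $v_j$. These functionals, for $j\in K$, span a space of dimension $\dim\pi_KV$. The minimum in Rado's theorem is attained at a union of blocks, which gives (a).

For optimal $K$, part (a) forces equality throughout

$$\dim\Phi V\le\dim\Phi_K\pi_KV+m(K^c)\le\dim\pi_KV+m(K^c).$$

This gives (b), and (b) gives the "if" part of (c).

If no optimal set contains $1$, adding a row to $\Phi_1$ leaves the maximal surplus unchanged. By (a), the rank increases. The new row is therefore nonzero on $V\cap\ker\Phi$, so $\pi_1(V\cap\ker\Phi)\ne0$. ∎

## APPENDIX B. PROOF OF THEOREM 1

Let $V_{ab}$ be the direction space of the affine hull of $A_a\cup A_b$. Fix $\Phi$ for which Lemma 2 holds for all $V_a$ and $V_{ab}$.

Given $C=a$, the law of $\Phi x$ is equivalent to Lebesgue measure on $\Phi A_a$. Such laws on distinct affine spaces are mutually singular. By Lemma 1, the MMSE therefore tends to zero exactly when:

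- (α) $\pi_1(V_a\cap\ker\Phi)=0$ for every $a$, so that $x_1=g_a(\Phi x)$ on $A_a$ for an affine map $g_a$ on $\Phi A_a$;
- (β) $g_a=g_b$ whenever $\Phi A_a=\Phi A_b$.

By Lemma 2(c), (α) is condition 1. Assume it, and fix $a,b$. Call $K$ *shared* if it is optimal for both classes and $\pi_KA_a=\pi_KA_b$.

*Equal images.* If a shared set exists, Lemma 2(b) gives $\Phi A_a=\Phi A_b$. Conversely, suppose $\Phi A_a=\Phi A_b$. Then $\Phi V_{ab}=\Phi V_a=\Phi V_b$, so the three surplus functions have the same maximum. Moreover $e_{V_{ab}}\le e_{V_a}$ and $e_{V_{ab}}\le e_{V_b}$, and both are equalities at $K$ exactly when $\pi_KA_a=\pi_KA_b$. The shared sets are thus precisely the optimal sets of $V_{ab}$, and in particular one exists.

*Equal decoders.* Still assuming $\Phi A_a=\Phi A_b$, let $N$ be the span of all differences $x'-x$ with $x\in A_a$, $x'\in A_b$ and $\Phi x=\Phi x'$. Then

$$V_a\cap\ker\Phi\subseteq N\subseteq V_{ab}\cap\ker\Phi.$$

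Since $A_b\subseteq A_a+N$, we have $V_{ab}=V_a+N$, and hence $N=V_{ab}\cap\ker\Phi$. Now $g_a=g_b$ means $\pi_1N=0$. By Lemma 2(c), this holds exactly when some shared set contains $1$.

*Smallest shared sets.* If $K$ is shared, the surplus functions of $a$ and $b$ agree on its subsets. Every subset of $K$ that is optimal for one class is then shared. So a shared set exists exactly when $O_a=O_b$ and this set is shared. Likewise, a shared set containing $1$ exists exactly when $D_a=D_b$ and this set is shared.

Thus (β) is condition 2. Neither condition depends on $\Phi$, which also proves the last assertion. ∎

## APPENDIX C. PROOFS OF THEOREM 2 AND COROLLARY 2

*Replicas* given an observation are two conditionally independent draws of the label and the signal from their posterior distribution.

**Lemma 3.** *Let $C$ be countable. Given $C=c$, let $\xi\in\prod_{j\in B}\mathbb R^{n_j}$ have a density $h_c$ on a smooth embedded manifold $N_c$. Let $\Phi_B$ be independent of $(C,\xi)$, with a positive density. For any labels $a,b$, the following are equivalent.*

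(i) *With positive probability, replicas given $(\Phi_B,\Phi_B\xi)$ have labels $a,b$ and differ in every block.*

(ii) *With positive probability, two independent copies have labels $a,b$, differ in every block, and satisfy (6), with the tangent spaces of $N_a,N_b$ in place of $V_B,V_B'$.*

*Proof.* Write $\Phi$ for $\Phi_B$, and let $\mathcal P$ be the space of these matrices. Call $(\Phi,\xi)$ *regular* if $\Phi$ maps the tangent space at $\xi$ onto $\mathbb R^{m(B)}$.

Let $\delta=\xi'-\xi$ have no zero block. A matrix with $\Phi\delta=0$ is the same as a block-diagonal map on $\prod_j(\mathbb R^{n_j}/\mathbb R\delta_j)$. Apply Lemma 2(a) to the images of the two tangent spaces in this quotient. If (6) holds, almost every such $\Phi$ is regular at both points. Otherwise none is.

The set

$$I=\{(\Phi,\xi,\xi')\in\mathcal P\times N_a\times N_b:\ \delta_j\ne0\text{ for all }j,\ \Phi\delta=0\}$$

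is a vector bundle over an open subset of $N_a\times N_b$. Let $I^\circ$ be its open subset where both points are regular. By Fubini's theorem, (ii) is equivalent to

$$I^\circ\cap\{h_a(\xi)h_b(\xi')>0\}\ \text{ has positive volume in }I. \tag{8}$$

Statement (i) says that the replicas, together with $\Phi$, fall in $I$ with positive probability. We show that this too is equivalent to (8).

First, the replicas almost surely avoid $I\setminus I^\circ$. The tangent space of $I$ is given by

$$\dot\Phi\delta+\Phi\dot\xi'-\Phi\dot\xi=0,$$

and $\dot\Phi\delta$ takes every value in $\mathbb R^{m(B)}$. Hence the projection $I\to\mathcal P\times N_a$ is critical exactly where $(\Phi,\xi')$ is not regular. Its critical values form a null set by Sard's theorem, and $(\Phi,\xi)$ has a density on $\mathcal P\times N_a$. The same argument applies with the two points exchanged.

Next, consider $\psi(\Phi,\xi)=(\Phi,\Phi\xi)$ on the disjoint union of the spaces $\mathcal P\times N_c$. It is a submersion exactly at the regular points. Its critical values form a null set $Z$, and the regular points in $\psi^{-1}(Z)$ form a null set. We may therefore disregard observations in $Z$ when computing the probability of $I^\circ$.

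Over the remaining observations, all points are regular and have local coordinates $(\eta,s)$ with $\eta=\psi$. Let $h(\eta,s)$ be the joint density of the label, matrix and signal, and let $g(\eta)$ be the density of $\eta$ off $Z$. Then $(\eta,s,s')$ are local coordinates on $I^\circ$, in which the replicas have density

$$h(\eta,s)\,h(\eta,s')/g(\eta).$$

Up to a null set, this is positive exactly where $h_a(\xi)h_b(\xi')>0$. So (i) is equivalent to (8). ∎

*Proof of Theorem 2.* Let $\mathbb P_B$ be the law of replicas given $(\Phi,\Phi x,x_{B^c})$, and put $\mathbb P=\mathbb P_{[L]}$. By Lemma 1, the limiting MMSE equals $\frac12\mathbb E[\|x_1-x_1'\|^2\mid\Phi]$ under $\mathbb P$. Reliability thus means $\mathbb P(x_1\ne x_1')=0$.

For $B\ne\emptyset$, let $E$ be the event that the replicas have labels $a,b$ and differ exactly on $B$. Given $x_{B^c}$ and $C=c$, the vector $x_B$ has a density on a fiber of $\pi_{B^c}$ in $M_c$, whose tangent space is $V_B$. Apply Lemma 3 conditionally on $x_{B^c}$. It gives

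$$\mathbb P_B(E)>0\iff\text{with positive probability a $B$-pair has labels $a,b$ and is $B$-confusable.} \tag{9}$$

Fix $\eta=(\Phi,\Phi x)$, and let $\rho(u)$ be the masses of the atoms of the posterior law of $x_{B^c}$. Independent draws can agree only at atoms, so

$$\mathbb P(E\mid\eta)=\sum_u\rho(u)^2\,\mathbb P_B(E\mid\eta,\ x_{B^c}=u).$$

Since $\rho^2\le\rho$, we obtain

$$\mathbb P(E)\le\mathbb P_B(E). \tag{10}$$

If reconstruction is not reliable, then $\mathbb P(E)>0$ for some $a,b$ and some $B\ni1$. By (10) and (9), a $B$-pair is $B$-confusable with positive probability.

Conversely, if this happens for some $B\ni1$, then (9) gives $\mathbb P_B(x_1\ne x_1')>0$. So $x_1$ is not a function of $(\Phi,\Phi x,x_{B^c})$, and hence not of $(\Phi,\Phi x)$. ∎

Statements (9) and (10) hold for every nonempty $B$ and need no moment assumption.

*Proof of Corollary 2.* Suppose a point of $M_a$ belongs to a $B$-confusable pair, and put $K=B^c$. For $T\subseteq B$, condition (6) gives

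$$m(T)\le\dim\pi_TV_B=\dim\pi_{K\cup T}V-\dim\pi_KV.$$

Thus $e_V(K\cup O_a)\le e_V(K)$. By (3), $K\cap O_a$ is optimal, so $O_a\subseteq K$. We have shown that

$$\text{a $B$-confusable pair with labels $a,b$ satisfies }B\cap O_a=B\cap O_b=\emptyset. \tag{11}$$

With Theorem 2, this proves the first assertion.

Now suppose $D_a$ does not exist. By Lemma 2 and Fubini's theorem, for almost every $\Phi$ the following holds at almost every $x\in M_a$: the map $\Phi|_{M_a}$ has maximal, hence locally constant, rank, and its fiber has a tangent vector with $v_1\ne0$. Near such a point the conditional law has a density on the fiber, while each level set of $x_1$ is null in the fiber. So $x_1$ is not a function of $\Phi x$, and Lemma 1 applies. ∎

## APPENDIX D. PROOF OF THEOREM 3

The derivative of a smooth function vanishes almost everywhere on its zero set. This gives the following *tangency principle*: at almost every point where a manifold meets a fixed affine space, its affine tangent space is contained in that space.

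**Lemma 4.** *Let $\xi,\xi'$ be independent draws from a countable mixture of densities on manifolds of dimension at least $m$. Let $V,V'$ be the tangent spaces, and put $F=\xi+V$, $F'=\xi'+V'$ and $\delta=\xi'-\xi$. Almost surely, one of the following holds:*

- *$F=F'$, and this space has dimension $m$;*
- *$\delta\ne0$, and both $V+\mathbb R\delta$ and $V'+\mathbb R\delta$ have dimension at least $m+1$.*

*Proof.* Up to a null event, $\delta=0$ occurs only on manifolds of dimension zero, and then the first case holds with $m=0$. If $\dim(V+\mathbb R\delta)\le m$, then $\dim F=m$ and $\xi'\in F$. Conditionally on the first draw, the tangency principle gives $F'\subseteq F$ almost surely, so $F'=F$. The case of $V'$ is symmetric. ∎

The next lemma produces model (C). Its proof adapts the classical curvature computation for projectively equivalent connections.

**Lemma 5.** *Let $L=2$, and let $M$ be a patch with $r_1+r_2-r\ge2$. Suppose that, for a set of pairs $(x,x')\in M\times M$ of positive volume, the vectors $(\delta_1,0)$ and $(0,\delta_2)$ are linearly dependent modulo $T_xM$ or modulo $T_{x'}M$. Then for every $x\in M$ there is a linear form $\beta$ on $T_xM$ such that*

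$$p(v)=\Big(x_1+v_1,\ x_2+\frac{v_2}{1-\beta(v)}\Big),\qquad v\in T_xM, \tag{12}$$

*maps a neighborhood of $0$ diffeomorphically onto a neighborhood of $x$ in $M$.*

*Proof.* Dependence modulo $T_xM$ is the vanishing of an analytic Gram determinant $H(x,x')$. The product $H(x,x')H(x',x)$ vanishes on a set of positive volume in the connected manifold $M\times M$. Hence $H\equiv0$.

*Second derivatives.* Fix $x$ and put $V=T_xM$. For a curve $\gamma$ in $M$ with $\gamma(0)=x$ and $\gamma'(0)=v$, let $Q(v)$ and $N(v)$ be the classes of $\gamma''(0)$ and $(0,v_2)$ modulo $V$. The map $Q$ is quadratic. The map $N$ is linear with kernel $V_{\{1\}}\oplus V_{\{2\}}$, so its rank is $r_1+r_2-r\ge2$.

For $x'=\gamma(t)$ we have, modulo $V$,

$$\delta=\tfrac12t^2Q(v)+O(t^3),\qquad(0,\delta_2)=tN(v)+O(t^2).$$

These vectors are dependent, so $Q(v)\wedge N(v)=0$. Choose coordinates in which the components $N_1,N_2$ are independent linear forms. From $N_2Q_1=N_1Q_2$, the form $N_1$ divides $Q_1$. The identities $N_1Q_k=N_kQ_1$ then give $Q=2\beta N$ for a unique linear form $\beta$. As the unique solution of a linear system with analytic coefficients, $\beta$ depends analytically on $x$.

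In a chart $G=(G_1,G_2)$ of $M$, we can therefore write

$$\partial_i\partial_kG=\sum_l\Gamma_{ik}^l\,\partial_lG+(0,\ \beta_i\partial_kG_2+\beta_k\partial_iG_2).$$

The symmetric coefficients $\Gamma_{ik}^l$ define a torsion-free connection $\nabla$ on $M$. A linear function $h$ of $x_1$ satisfies $\nabla^2h=0$. A linear function $h$ of $x_2$ satisfies $\nabla^2h=\beta\otimes dh+dh\otimes\beta$.

*Third derivatives.* The covectors at $x$ that are differentials of functions of both kinds form a space of dimension $r_1+r_2-r\ge2$. Given $v$, choose such a covector $\omega$ and a vector $u$ with $\omega(v)=0$ and $\omega(u)=1$. By the Ricci identity,

$$(\nabla_u\nabla^2h)(v,v)-(\nabla_v\nabla^2h)(u,v)$$

depends on $h$ only through $dh$ at $x$. Take $dh=\omega$. For a function of the first kind, the expression is zero. For one of the second kind, it equals

$$2\beta(v)^2-\big[\beta(v)^2+(\nabla_v\beta)(v)\big].$$

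Hence $(\nabla_v\beta)(v)=\beta(v)^2$ at every point and for every $v$.

*Integration.* Along a geodesic $\gamma$ of $\nabla$, the function $f=\beta(\gamma')$ therefore satisfies

$$f'=f^2,\qquad\gamma_1''=0,\qquad\gamma_2''=2f\gamma_2'.$$

The solution starting at $x$ with velocity $v$ is $\gamma(t)=p(tv)$. So $p$ is the exponential map of $\nabla$ near $0$, which is a local diffeomorphism. ∎

### D.1. Sufficiency

We verify the condition of Theorem 2. By (11), a $\{1,2\}$-confusable pair has both labels in $\mathcal S_0$, and a $\{1\}$-confusable pair has both labels in $\mathcal S_0\cup\mathcal S_2$. The laws of $x_2$ in these two groups are mutually singular, since $r_2\ge m_2$ in one and $r_2<m_2$ in the other. A $\{1\}$-pair therefore almost surely does not mix the groups.

If $x_j$, $x_j'$ and the relevant affine tangent space lie in one affine space of dimension $m_j$, then (6) fails for $T=\{j\}$. By the tangency principle, this disposes of condition 1 and of (A), with $T=\{1\}$. It also disposes of (B), with $T=\{1\}$ when $B=\{1\}$ and $T=\{2\}$ when $B=\{1,2\}$.

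Now assume (C). Put $d=m_1+m_2$, and let $\chi(z)$ be the map in (7), defined on an open subset of real projective $d$-space. Every class $a\in\mathcal S_0$ has $r\ge d$ and is carried by $\mathcal X$, so $r=d$.

The set $\chi^{-1}(M_a)$ is locally the zero set of an analytic map. Its non-interior points thus form a null set, whose image is null in $M_a$. So almost surely $x=\chi(z)$ for some $z$ with a neighborhood mapped into $M_a$.

For $x'=\chi(z')$, the velocity of $t\mapsto\chi(z+tz')$ at $t=0$ is

$$\Big(\frac{q_1(z')}{q_1(z)}\,\delta_1,\ \frac{q_2(z')}{q_2(z)}\,\delta_2\Big)\in V.$$

If the points differ in both blocks, this gives $\dim(V+\Delta_{\{1,2\}})\le d+1$. If they differ only in the first, it gives $(\delta_1,0)\in V_{\{1\}}$, a space of dimension $r-r_2\le m_1$. In both cases (6) fails for $T=B$.

### D.2. Necessity

Assume that reconstruction is reliable.

Given $x_2$ and $C\in\mathcal S_2$, the signal $x_1$ follows a mixture of densities on manifolds of dimension $r-r_2\ge m_1$. Theorem 2 with $B=\{1\}$ excludes the second case of Lemma 4. Two independent affine tangent spaces thus coincide almost surely, so this space is constant and has dimension $m_1$. This is condition 1.

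For condition 2 we distinguish two cases.

**Case 1: every class in $\mathcal S_0$ has $r_1=m_1$ or $r_2=m_2$.** Draw two independent copies given $C\in\mathcal S_0$. Let $F_j=x_j+\pi_jV$, and let $E_j$ be the event that $F_j=F_j'$ and this space has dimension $m_j$. By Lemma 4, almost surely outside $E_1\cup E_2$, both $\delta_j$ are nonzero and (6) holds for $B=\{1,2\}$ and $T=\{1\},\{2\}$.

We claim that it then also holds for $T=\{1,2\}$. By symmetry, it suffices to check this at $x$ when $r_1=m_1$. In that case $\delta_1\notin\pi_1V$, so

$$\dim(V+\Delta_{\{1,2\}})=m_1+1+\dim(W+\mathbb R\delta_2),\qquad W=\pi_2V_{\{2\}},$$

where $\dim W=r-m_1\ge m_2$. The claim can fail only if $\dim W=m_2$ and $x_2'\in x_2+W$. The tangency principle then gives $F_2'=x_2+W$ almost surely. This space contains $x_2$, which contradicts (6) for $T=\{2\}$ at $x'$.

By the claim and Theorem 2, $E_1\cup E_2$ has probability one.

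Let $\ell_j=F_j$ if $\dim F_j=m_j$, and otherwise let $\ell_j$ be an independent uniform random number. Almost surely $\ell_1=\ell_1'$ or $\ell_2=\ell_2'$. If $\ell_1$ is almost surely constant, then (A) holds.

If not, split the range of $\ell_1$ into two parts of positive probability. Independent draws from the two parts have equal $\ell_2$, so $\ell_2$ is almost surely constant. Thus $x_2$ lies in a fixed affine space of dimension $m_2$, and every class in $\mathcal S_0$ has $r-r_2\ge m_1$. The argument used for condition 1 now gives (B).

**Case 2: some $a\in\mathcal S_0$ has $m_1<r_1$ and $m_2<r_2$.** Corollary 2 gives $r=m_1+m_2$, so $r_1+r_2-r\ge2$. For points of $M_a$ that differ in both blocks, (6) holds automatically when $|T|=1$. By Theorem 2, it must fail almost surely for $T=\{1,2\}$. This is the hypothesis of Lemma 5.

Choose $x^\circ\in M_a$ in the support of class $a$, and let $p$ be the rational map (12) at $x^\circ$. Its image lies in a set $\mathcal X$ of the form (7), with

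$$z=(z_0,v),\qquad q_1=z_0,\qquad q_2=z_0-\beta(v),\qquad P_jz=q_j(z)x_j^\circ+v_j.$$

We show that every class $b\in\mathcal S_0$ is carried by $\mathcal X$.

Let $x^*=p(v)$, with $v$ standard Gaussian on $T_{x^\circ}M_a$. This is an analytic mixture. Since $p$ is rational, its classes have the ranks of class $a$. Form an auxiliary source that equals $x^*$ or a draw from class $b$, each with probability $1/2$.

*No pair with one point of each kind is confusable, almost surely.* For $B=\{1\}$ or $\{2\}$, condition (6) fails at $x^*$, because $m_1>r-r_2$ and $m_2>r-r_1$. For $B=\{1,2\}$, fix a point $x'$ of class $b$. Confusability of $p(v)$ and $x'$, with tangent space $\mathrm{Im}\,dp(v)$ at $p(v)$, is the nonvanishing of a rational function of $v$, namely a product of sums of squared minors. Apply Theorem 2 to the original classes $a,b$. For almost every $x'$, it shows that this function vanishes on a set of positive measure near $0$. The function therefore vanishes identically.

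By (9) and (10), replicas of the auxiliary source given $(\Phi,\Phi x)$ are almost surely equal whenever one is of each kind.

*The law of $(\Phi,\Phi x^*)$ dominates Lebesgue measure.* After clearing the denominator, $\Phi p(v)=y$ becomes the square linear system

$$\Phi_1v_1=y_1-\Phi_1x_1^\circ,\qquad\Phi_2v_2=(1-\beta(v))(y_2-\Phi_2x_2^\circ).$$

For almost every $\Phi$ and $y=\Phi x^\circ$, it is nonsingular by Lemma 2(a), and its solution is $v=0$. By Cramer's rule, it has a solution with $\beta(v)\ne1$ for almost every $(\Phi,y)$. The map $(\Phi,v)\mapsto(\Phi,\Phi p(v))$ thus has an image of full measure. It is smooth between spaces of equal dimension, so it sends null sets to null sets. This proves the domination.

Under class $b$, the law of $(\Phi,\Phi x)$ is absolutely continuous, because Lemma 2(a) makes this map a submersion almost everywhere. Hence, for almost every observation produced by class $b$, the posterior gives positive probability to $x^*$. Replicas of different kinds are equal, so class $b$ is carried by $\mathcal X$. This is (C). ∎
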